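# A Conditional Square-Root Lower Bound for Parallel Elastic Net Computations and Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Ridge regression is solved by one Newton step, whereas interior-point methods for the elastic net take a number of steps that grows as the square root of the dimension. We give evidence that no algorithm can improve this exponent. Our main result is an unconditional reduction. For every $\delta>0$, a computation with $T$ steps and $S$ bits of memory can be written as a linear program, or as an elastic net problem, of dimension $T^{2+\delta}2^{\operatorname{polylog}S}$ that need only be solved to inverse-polynomial accuracy. Suppose that small-memory computations admit no polynomial parallel speed-up, as is assumed in the design of time-lock puzzles. Then no algorithm with polynomial work solves either problem in dimension $N$ in parallel time $O(N^\theta)$ with $\theta<1/2$. For the elastic net, $N$ can be taken to be the effective dimension. A combination of known methods attains the exponent $1/2$ in the effective dimension, in real arithmetic and for polynomially bounded data and accuracy.

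## 1 Introduction

Given data $\mathbf A\in\mathbb R^{n\times d}$ and $\mathbf b\in\mathbb R^n$, the elastic net [1] is the problem

$$
\underset{\mathbf x\in\mathbb R^d}{\text{minimize}}\quad F(\mathbf x)=\tfrac12\|\mathbf A\mathbf x-\mathbf b\|_2^2+\tfrac{\gamma_2}{2}\|\mathbf x\|_2^2+\gamma_1\|\mathbf x\|_1. \tag{1}
$$

We absorb the customary factor $1/n$ in the regularization parameters. If $\lambda_1,\dots,\lambda_d$ are the eigenvalues of $\mathbf A^\top\mathbf A$, the *effective dimension*

$$
\mathsf d=\sum_{i=1}^d\frac{\lambda_i}{\lambda_i+\gamma_2}
$$

measures the number of dominant directions in the data.

Mai and Johansson [2] exploit such directions through a low-rank approximation of the Hessian. The $\ell_1$-term turns each preconditioned step into a scaled proximal mapping, which they evaluate by an inner iterative method. When $\gamma_1=0$, no such loop is needed: one linear system gives the solution, and linear systems can be solved in polylogarithmic parallel time [3]. We ask how many sequential steps the $\ell_1$-term forces on an algorithm that may use curvature information, and any other information about the data, without restriction.

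### 1.1 Related work

#### 1.1.1 Second-order methods

Interior-point methods solve linear and convex quadratic programs with $N$ variables and constraints in $\tilde O(\sqrt N\log(1/\epsilon))$ Newton steps [4, 5]. For linear programs, Lee and Sidford [6] replaced $N$ by the rank of the constraint matrix. Smaller exponents are known for special classes, such as problems defined by M-matrices [7]. Whether the exponent $1/2$ can be improved in general is a long-standing question.

#### 1.1.2 Lower bounds for restricted algorithms

Todd and Ye [8] proved an $\Omega(N^{1/3})$ bound for a family of interior-point methods. Deza, Nematollahi and Terlaky [9] obtained a nearly square-root bound for methods that follow the central path closely. These results leave other algorithms unconstrained.

Oracle lower bounds are known for second-order methods [10] and for parallel methods [11, 12]. In particular, $\tilde\Omega(\sqrt d)$ parallel rounds can be necessary for a black-box convex function [12]. Such arguments hide the objective or restrict the permitted operations. In (1), all the data can be read in one parallel round.

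#### 1.1.3 Hardness of explicit problems

Linear programming is P-complete [13]. In the usual gate-by-gate reduction, however, an error can double at each gate, so the constraints must hold to exponential precision. This says nothing about the factor that multiplies $\log(1/\epsilon)$. Kalai, Raz and Regev [14] obtained hardness of approximation from no-signaling proofs [15], through reductions of quasi-polynomial size. These results do not determine an exponent of the dimension.

### 1.2 Contributions

Theorem 1 encodes $T$ steps of any computation on $S$ bits in a linear program with coefficients $0,\pm1$, inverse-polynomial tolerance and size $T^{2+\delta}2^{\operatorname{polylog}S}$. Under Assumption 1 below, it follows that no polynomial-work algorithm improves the exponent $1/2$, for linear programming or for the elastic net (Theorem 2). This covers every method whose iterations take polylogarithmic parallel time, regardless of its barrier, preconditioner or active-set rule.

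The main new ingredient is a way to check a long computation with short hash values, using *the position in time as the hash key*. Enumerating independent random keys would cost at least one more factor $T$ in the size, and would give at best the exponent $1/3$.

Theorem 3 is a companion upper bound in terms of $\mathsf d$, assembled from known tools. Table 1 summarizes the picture. Our lower bounds concern parallel time, and do not limit the savings in total work sought in [2].

**Table 1.** Parallel time for (1) with polynomially bounded data and accuracy, up to logarithmic factors. Here $\kappa$ is the condition number of $\mathbf A^\top\mathbf A+\gamma_2\mathbf I$.

| Method | Parallel time | Conditions |
|---|---|---|
| Newton step | $1$ | $\gamma_1=0$ |
| FISTA [16] | $\sqrt\kappa$ | |
| Interior-point method [5] | $\sqrt d$ | |
| Theorem 3 | $\sqrt{1+\mathsf d}$ | randomized, real arithmetic |
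| Any method (Theorem 2) | not $O(\mathsf d^{\theta})$ for $\theta<1/2$ | polynomial work, Assumption 1 |

## 2 Preliminaries and Notation

Parallel time and work refer to a parallel random-access machine. Algorithms may be randomized, with success probability $2/3$. Our reduction is valid both in the Boolean model and with real arithmetic, and Assumption 1 is understood in the model used by the solver. A point $\mathbf x$ is *$\epsilon$-optimal* if $F(\mathbf x)\le\min F+\epsilon$. We write $\operatorname{qp}(S)$ for any bound of the form $2^{O(\log^C S)}$ with $C$ constant.

**Definition 1 (Program).** A program has $S\ge2$ bits of memory, initially zero, and $T$ instructions that are executed in order. Each instruction has the form $s_i\leftarrow g(s_j,s_{j'})$, where $g$ is any Boolean function of two bits. The output is the final value of a designated bit.

**Assumption 1 (Sequentiality).** There is no $\sigma>0$ for which the output of every program can be computed in parallel time $T^{1-\sigma}\operatorname{qp}(S)$ with work $\operatorname{poly}(T)\operatorname{qp}(S)$.

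Suppose that the assumption fails. Take any map on $\nu$ bits with circuits of polynomial size, and let $t=2^{\nu^c}$ for an arbitrarily small constant $c>0$. Its $t$-fold iterate could then be computed in time $t^{1-\sigma+o(1)}$ with $\operatorname{poly}(t)$ work. This would apply to modular squaring and to every hash function. It would refute the subexponential forms of the assumptions behind time-lock puzzles [17] and iterated sequential functions [18]. An unconditional version of Theorem 2 in the Boolean model would imply $\mathrm P\ne\mathrm{NC}$.

**Parameters.** Fix an integer $a\ge1$. Enlarge the memory to $2^m$ bits, where $m=\max\{\lceil\log_2S\rceil,9a\}$. Choose a prime $q\in[100m^3,200m^3]$ and set

$$
L=m^2,\qquad \beta=q^a,\qquad Q=\beta^m,\qquad B=\beta^L=Q^m,\qquad k=\beta L+2,\qquad \eta=\frac mq .
$$

Choose also primes $p_1\in[Q,2Q]$ and $p_2\in[200Qk^m,400Qk^m]$. Note that

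$$
k\le\beta^2,\qquad \eta\le\frac1{100L}. \tag{2}
$$

For fixed $a$, both $k$ and $\log B$ are polynomial in $m$.

Let $\mathbb F=\mathbb Z/q\mathbb Z$, and index the memory by $\{0,1\}^m$. The *encoding* of a state $s$ is the multilinear polynomial $\hat s:\mathbb F^m\to\mathbb F$ that agrees with $s$ on $\{0,1\}^m$.

## 3 Building Block 1: Local Distributions on Encoded States

A small linear program cannot list a distribution over all memory states, but it can list the distribution of a few values of their encodings. This is the idea of the Sherali–Adams hierarchy [19]. Its use with polynomial encodings of a computation follows [14, 15].

Let $\mathcal C$ be the vector space of tuples $X=(X_0,\dots,X_B)$ of multilinear polynomials on $\mathbb F^m$. We use the following terms.

- An *evaluation* is a linear form $X\mapsto X_t(z)$.
- A function on $\mathcal C$ is *$j$-local* if it is determined by at most $j$ evaluations.
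- A *view* is a set of at most $2k$ evaluations.
- The *atoms* of a view are the nonempty sets of tuples on which its evaluations take prescribed values.

The *local system* has one nonnegative variable for each view $V$ and each of its atoms. For an event $\mathcal E$ determined by $V$, let $w_V[\mathcal E]$ be the sum of the variables of the atoms in $\mathcal E$. The equations are

$$
w_V[\varphi=y]=w_{V'}[\varphi=y]\qquad\big(V\ne V',\ \ \varphi\in\operatorname{span}V\cap\operatorname{span}V',\ \ y\in\mathbb F\big). \tag{3}
$$

There are at most $((B+1)q^m+1)^{2k}$ views. Thus the system has size $\operatorname{qp}(S)$ and can be written down in time $\operatorname{qp}(S)$. We omit $V$ when it consists of the evaluations used to define the event. The *violation* of a system of equations is the $\ell_1$-norm of its residual.

**Definition 2 (Pseudo-expectation).** A pseudo-expectation is a linear functional $\tilde{\mathbb E}$ on real functions on $\mathcal C$ that is nonnegative on every nonnegative $2k$-local function. We do not require $\tilde{\mathbb E}[1]=1$.

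Approximate solutions of (3) can be repaired by Fourier smoothing, as in [20].

**Lemma 1.** *If $w\ge0$ violates (3) by at most $\tau$, then there is a pseudo-expectation such that*

$$
\big|\tilde{\mathbb E}[\mathbf 1_{\mathcal E}]-w_V[\mathcal E]\big|\le 2q^{2k}\tau
$$

*for every view $V$ and every event $\mathcal E$ determined by $V$.*

*Proof.* See Appendix A. ∎

Until the end of Section 4, fix a pseudo-expectation and reference states $s_0,\dots,s_B$. We call the indices $0,\dots,B$ *checkpoints*, and write

$$
W_t(z)=\mathbf 1\{X_t(z)\ne\hat s_t(z)\}.
$$

The next lemma is a local form of the Schwartz–Zippel bound. An error at one point is almost always visible at a random point.

**Lemma 2.** *Let $g\ge0$ be $k$-local and let $z'$ be uniform on $\mathbb F^m$. For every $t$ and $z$,*

$$
\mathbb E_{z'}\tilde{\mathbb E}[g\,W_t(z')]\ge(1-\eta)\,\tilde{\mathbb E}[g\,W_t(z)].
$$

*Proof.* Let $z(\xi)$ be $z$ with one specified coordinate replaced by $\xi\in\mathbb F$. On this line, $X_t-\hat s_t$ is affine. If it is nonzero at $z$, it has at most one root. Hence

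$$
g\cdot\big(\mathbb E_\xi W_t(z(\xi))-(1-1/q)W_t(z)\big)\ge0.
$$

Two evaluations determine $X_t$ on the line, so this function is $(k+2)$-local. Apply $\tilde{\mathbb E}$, repeat for each of the $m$ coordinates, and use $(1-1/q)^m\ge1-\eta$. ∎

## 4 Building Block 2: Locating an Error with Short Labels

If $X_0$ is correct and $X_B$ is wrong, then somewhere a correct checkpoint is followed by a wrong one. Searching for such a pair is the basic step of refereed games [21, 22]. As in the known passage from communication protocols to linear programs [23], the size of our program will depend on how much information the search must retain. We first analyze the search and then compress this information.

Throughout, $\langle\cdot\rangle$ denotes $\tilde{\mathbb E}$ averaged over independent uniform $z,z'\in\mathbb F^m$ and $\rho\in\{0,\dots,p_2-1\}$.

### 4.1 Description of the Search

Consider the $\beta$-ary tree of depth $L$ obtained by repeatedly dividing $[0,B]$ into equal intervals. A node $u$ is an interval $[u^-,u^+]$, and the leaves have length one. Define two sets of checkpoints:

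- $\mathcal R(u)$ consists of the right endpoints of $u$ and of its ancestors.
- $\mathcal L(u)$ consists of $0$ and the right endpoints of all left siblings of $u$ and of its ancestors.

Both sets grow along each path from the root. Moreover, $u^-\in\mathcal L(u)$ and $|\mathcal L(u)|+|\mathcal R(u)|\le k$.

The search with key $z$ starts at the root if $W_0(z)=0$ and $W_B(z)=1$. It always moves to the first child $v$ with $W_{v^+}(z)=1$. The indicator that it visits $u$ is

$$
P_u(z)=\prod_{t\in\mathcal L(u)}\big(1-W_t(z)\big)\prod_{t\in\mathcal R(u)}W_t(z).
$$

This function is $k$-local. For an internal node, it equals the sum of $P_v(z)$ over the children $v$. Set

$$
E_0=\langle W_0(z)\rangle,\qquad E_B=\langle W_B(z)\rangle,\qquad h=\langle P_{\rm root}(z)\rangle .
$$

Then

$$
E_B\le E_0+h,\qquad \sum_{u\text{ at depth }i}\langle P_u(z)\rangle=h\quad(0\le i\le L). \tag{4}
$$

An independent key essentially confirms the result of the search.

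**Lemma 3.** *With sums taken over the leaves $v$,*

$$
\sum_v\langle P_v(z)W_{v^+}(z')\rangle\ge(1-\eta)h,
\qquad
\sum_v\langle P_v(z)W_{v^-}(z')\rangle\le\eta(E_0+E_B)+2L\eta h .
$$

*Proof.* See Appendix B. ∎

### 4.2 Using Time as the Hash Key

The function $P_v(z)$ depends on about $\beta L$ field elements, which have too many joint values for our purpose. Most of them belong to $\mathcal L(v)$ and are only tested for equality, so we hash them.

List $\mathcal L(u)$ as $t_0<t_1<\cdots$. Reading field elements as integers in $[0,q)$, define the integer polynomial

$$
\Phi_{u,z}(\xi)=\sum_i X_{t_i}(z)\,\xi^i .
$$

Let $\Phi^\star_{u,z}$ be the same polynomial with $\hat s_t$ in place of $X_t$.

Call a node *major* if its depth is a multiple of $m$. An internal major node has $Q$ descendants $m$ levels below it. We call these its *successors* and number them $0,\dots,Q-1$. A leaf $v$ determines a chain of major nodes $u_0,\dots,u_m=v$ starting at the root. Let $\xi_j$ be the number of $u_{j+1}$ among the successors of $u_j$.

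**Definition 3 (Label).** The label $\operatorname{lab}_{v,z,\rho}(X)$ consists of

1. the values $X_t(z)$ for $t\in\{0\}\cup\mathcal R(v)$;
2. the residues $\Phi_{u_j,z}(\xi_j)\bmod p_1$ for $0\le j<m$;
3. the residue $\Phi_{v,z}(\rho)\bmod p_2$.

The label is $k$-local and does not depend on the reference states. The evaluation points in part 2 are determined by the position of $v$. A discrepancy present at a major node is therefore detected by all but $k$ of its $Q$ successors, with no additional randomness. A related device appears in tree codes [24], where later symbols protect earlier data.

Let $\Pi_v(z,\rho)$ be the indicator of the following event: $W_0(z)=0$, $W_t(z)=1$ for all $t\in\mathcal R(v)$, and all residues in parts 2 and 3 agree with those of the polynomials $\Phi^\star$. Given the reference states, $\Pi_v$ is a function of the label. It is almost as selective as $P_v$.

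**Lemma 4.** *We have $\Pi_v(z,\rho)\ge P_v(z)$ and*

$$
\sum_v\langle\Pi_v(z,\rho)-P_v(z)\rangle\le h/100 .
$$

*The number of quadruples $(v,z,\rho,\alpha)$, where $\alpha$ is a value of the label, is at most $D/2$, where $D=B^{2+2/a}$.*

*Proof.* See Appendix C. ∎

The exponent $2$ in our reduction comes from this count: there are $B$ leaves, and roughly $B$ labels for each.

## 5 Recursive Composition

For a nonnegative array $\omega$ indexed by $\mathbb F^m\times\mathbb F$, define its error relative to a state $s$ by

$$
\operatorname{err}_s(\omega)=q^{-m}\sum_{z}\sum_{y\ne\hat s(z)}\omega(z,y).
$$

The array $\mathbf 1\{y=\hat s(z)\}$ is called the *table* of $s$.

**Definition 4 (Gadget).** Let a sequence of instructions compute the map $\pi$ on states. A $\Lambda$-gadget for it is a homogeneous system $\mathbf M\mathbf w=\mathbf 0$ with coefficients in $\{0,\pm1\}$, whose variables include two arrays $w^{\rm in}$ and $w^{\rm out}$. For every state $s$, it must have the following properties.

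- *Completeness.* There is a $0/1$ solution in which $w^{\rm in}$ and $w^{\rm out}$ are the tables of $s$ and $\pi(s)$.
- *Soundness.* Every $\mathbf w\ge0$ satisfies

$$
\operatorname{err}_{\pi(s)}(w^{\rm out})\le5\operatorname{err}_s(w^{\rm in})+\Lambda\|\mathbf M\mathbf w\|_1. \tag{5}
$$

The size of a gadget is its number of variables plus its number of equations.

Joining $B$ gadgets end to end would turn the factor $5$ into $5^B$. The following construction keeps it equal to $5$.

**Construction 1.** Suppose we have gadgets for $B$ consecutive blocks of instructions, one block for each leaf.

1. Take the local system and add the equations
$$
w^{\rm in}(z,y)=w[X_0(z)=y],\qquad w^{\rm out}(z,y)=w[X_B(z)=y].
$$
2. For each quadruple $c=(v,z,\rho,\alpha)$, add a fresh copy of the gadget for block $v$, with arrays $w_c^{\rm in}$ and $w_c^{\rm out}$.
3. Link each copy to the local system. For all $z'$ and $y$, require
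$$
\begin{aligned}
w_c^{\rm in}(z',y)&=w[\operatorname{lab}_{v,z,\rho}=\alpha,\ X_{v^-}(z')=y],\\
w_c^{\rm out}(z',y)&=w[\operatorname{lab}_{v,z,\rho}=\alpha,\ X_{v^+}(z')=y].
\end{aligned}
$$

Using one copy for each case is the device of disjunctive programming [25]. It lets us apply (5) only on the event $\Pi_v=1$, where the input of block $v$ is almost always correct. The construction never uses the states of the computation. They enter only in its analysis.

**Proposition 1.** *There is $\Gamma=\operatorname{qp}(S)$ such that, for every $j\ge0$, every sequence of $B^j$ instructions has a $2^{j+1}\Gamma$-gadget of size at most $2\Gamma D^j$.*

*Proof.* See Appendix D. ∎

## 6 Global Time Complexity

We can now state the reduction. It uses no unproved assumption.

**Theorem 1.** *Fix $\delta>0$. A program with $T$ instructions and $S$ bits of memory can be transformed into a matrix $\mathbf M\in\{0,\pm1\}^{N\times N}$ and a vector $\mathbf e\in\{0,1\}^N$, where*

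$$
N\le T^{2+\delta}\operatorname{qp}(S),
$$

*with the following properties.*

- *If the output is $1$, then $\mathbf M\mathbf w=\mathbf e$ for some $\mathbf w\in\{0,1\}^N$.*
- *If the output is $0$, then $\|\mathbf M\mathbf w-\mathbf e\|_1\ge1/N$ for every $\mathbf w\ge0$.*

*The transformation is deterministic, and takes parallel time $\operatorname{qp}(S)\operatorname{polylog}T$ and work $\operatorname{poly}(T)\operatorname{qp}(S)$. The constants in these bounds depend on $\delta$.*

*Proof.* Take $a=\lceil2/\delta\rceil$. Append $2^m$ instructions that copy the output to every cell. The encoding of the final state is then a constant polynomial, equal to the output. Add idle instructions until the length is $B^J$, with $J$ as small as possible. Thus $B^J\le2^{m+1}BT$.

Take the gadget of Proposition 1 and add the equations

$$
w^{\rm in}(z,y)=\mathbf 1\{y=0\},\qquad w^{\rm out}(z,y)=\mathbf 1\{y=1\}.
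$$

Pad with zeros to a square system of order $N=8\Gamma D^J\le T^{2+\delta}\operatorname{qp}(S)$.

If the output is $1$, completeness gives a $0/1$ solution. If it is $0$, the initial and final states are both zero. A vector $\mathbf w\ge0$ with violation $\tau$ then has $\operatorname{err}_0(w^{\rm in})\le\tau$ and $\operatorname{err}_0(w^{\rm out})\ge1-\tau$. By (5),

$$
1\le(6+2^{J+1}\Gamma)\tau\le N\tau .
$$

It remains to bound the cost. All levels of the recursion use the same local system and linking equations. These, and the gadgets for all possible single instructions, can be tabulated in time $\operatorname{qp}(S)$. A row or column is addressed by at most $J$ quadruples and a position in one of these tables. Each matrix entry is determined by its two addresses and at most one instruction, whose position is given by the leaves in the address. All entries can therefore be computed independently within the stated bounds. ∎

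**Theorem 2.** *Let Assumption 1 hold, and fix $\theta<1/2$ and an integer $C\ge1$. Neither of the following problems can be solved in parallel time $O(N^\theta)$ with work polynomial in $N$.*

1. *Given $\mathbf M\in\{0,\pm1\}^{N\times N}$ and $\mathbf e\in\{0,1\}^N$, approximate the value of the linear program $\min_{\mathbf w\in[0,1]^N}\|\mathbf M\mathbf w-\mathbf e\|_1$ within $1/(3N)$.*
2. *Find a $1$-optimal point of (1), where $n=2N$, $d=N^C$, $\gamma_2=1$, the entries of $\mathbf A,\mathbf b$ and the parameter $\gamma_1$ are integers of magnitude at most $64N^4$, and $N/2\le\mathsf d\le N$.*

*Proof.* A solution of the first problem distinguishes the two cases of Theorem 1. For the second, let $K=8N^2$ and take

$$
\mathbf A=\begin{bmatrix}K\mathbf M\\ \mathbf I\end{bmatrix},\qquad
\mathbf b=\begin{bmatrix}K\mathbf e\\ K^2\mathbf 1\end{bmatrix},\qquad
\gamma_1=K^2,\qquad\gamma_2=1 .
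$$

Since $\mathbf A^\top\mathbf A\succeq\mathbf I$, we have $N/2\le\mathsf d\le N$. Split $\mathbf x=\mathbf x_+-\mathbf x_-$ into its positive and negative parts. Then

$$
F(\mathbf x)-\tfrac12NK^4=\tfrac{K^2}{2}\|\mathbf M\mathbf x-\mathbf e\|_2^2+\|\mathbf x\|_2^2+2K^2\|\mathbf x_-\|_1. \tag{6}
$$

If the output is $1$, the minimum of (6) is at most $N$.

Suppose the output is $0$. If $\|\mathbf x_-\|_1\ge1/(2N^2)$, then (6) is at least $64N^2$. Otherwise,

$$
\|\mathbf M\mathbf x-\mathbf e\|_1\ge\|\mathbf M\mathbf x_+-\mathbf e\|_1-N\|\mathbf x_-\|_1\ge\frac1{2N},
$$

so (6) is at least $K^2/(8N^3)=8N$. Evaluating $F$ at a $1$-optimal point therefore reveals the output. Appending zero columns until $d=N^C$ changes neither $\min F$ nor $\mathsf d$.

We may assume $\theta>0$. Choose $\delta>0$ with $(2+\delta)\theta<1$. A solver for either problem would evaluate every program in parallel time $T^{(2+\delta)\theta}\operatorname{qp}(S)$ with work $\operatorname{poly}(T)\operatorname{qp}(S)$. This contradicts Assumption 1. ∎

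**Remark 1.** The exponent for the first problem is exact under Assumption 1, since interior-point methods solve it in $\tilde O(\sqrt N)$ Newton steps. For the same reason, the exponent $2$ in Theorem 1 cannot be lowered unless Assumption 1 fails.

**Remark 2.** Let $\mathbf H=\mathbf A^\top\mathbf A+\gamma_2\mathbf I$. Up to a constant,

$$
F(\mathbf x)=\tfrac12\|\mathbf x-\mathbf H^{-1}\mathbf A^\top\mathbf b\|_{\mathbf H}^2+\gamma_1\|\mathbf x\|_1 .
$$

Thus the conditional lower bound already applies to a single scaled proximal mapping of the $\ell_1$-norm, in a metric equal to the identity plus a matrix of rank $N$. This is the form of the subproblem in [2].

Finally, the exponent $1/2$ is attainable in terms of the effective dimension. We combine scaled proximal steps, as in [2], with row sampling [26, 27] and the method of [6].

**Theorem 3.** *Suppose that $\gamma_1\ge0$, $\gamma_2\ge1$ and the entries of $\mathbf A,\mathbf b$ are integers of magnitude at most $U$. Let $0<\epsilon\le1$ and $Z=2ndU/\epsilon$. A randomized algorithm in real arithmetic finds an $\epsilon$-optimal point of (1) in parallel time $\sqrt{1+\mathsf d}\,\operatorname{polylog}Z$ with work $\operatorname{poly}(Z)$.*

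*Proof.* See Appendix E. ∎

The work in Theorem 3 is polynomial in $N$ on the class of instances in Theorem 2.

## 7 Conclusions

A long computation with small memory fits in an elastic net problem of nearly quadratic dimension and polynomially bounded data. If such computations cannot be parallelized, then the square root in the iteration bounds of interior-point methods is a property of the problem, and no use of curvature information can improve its exponent.

Two questions remain. Reducing the factor $\operatorname{qp}(S)$ to a polynomial would allow a weaker sequentiality assumption. Also, our instances have a condition number that can be a large power of the dimension, so they do not determine the best joint dependence on $\kappa$ and $\mathsf d$.

## Appendix A. Proof of Lemma 1

For a linear form $\varphi$ on $\mathcal C$, let $\chi_\varphi=\exp(2\pi\mathrm i\varphi/q)$. These characters form a basis of the complex functions on $\mathcal C$. For $\varphi\in\operatorname{span}V$, put

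$$
\psi_V(\varphi)=\sum_{y\in\mathbb F}w_V[\varphi=y]\exp(2\pi\mathrm iy/q).
$$

By (3), we have $|\psi_V(\varphi)-\psi_{V'}(\varphi)|\le\tau$ whenever both quantities are defined.

Order the views. Define a linear functional $\mathcal J$ by $\mathcal J[\chi_\varphi]=\psi_V(\varphi)$, where $V$ is the first view that spans $\varphi$. Set $\mathcal J[\chi_\varphi]=0$ if there is no such view. The same view is chosen for $\varphi$ and $-\varphi$, so $\mathcal J$ is real on real functions.

If $\mathcal A$ is an atom of $V$ and $X^0\in\mathcal A$, then

$$
\mathbf 1_{\mathcal A}=\frac1{|\operatorname{span}V|}\sum_{\varphi\in\operatorname{span}V}\overline{\chi_\varphi(X^0)}\,\chi_\varphi .
$$

Replacing the function $\chi_\varphi$ by the number $\psi_V(\varphi)$ in this sum gives $w_V[\mathcal A]$. Hence $|\mathcal J[\mathbf 1_{\mathcal A}]-w_V[\mathcal A]|\le\tau$.

Let $\tilde{\mathbb E}$ be $\mathcal J$ plus $q^{2k}\tau$ times the uniform expectation on $\mathcal C$. Each atom has uniform probability at least $q^{-2k}$, so $\tilde{\mathbb E}[\mathbf 1_{\mathcal A}]\ge0$. Thus $\tilde{\mathbb E}$ is a pseudo-expectation. An event determined by $V$ contains at most $q^{2k}$ atoms, and the added term contributes at most $q^{2k}\tau$. This gives the stated bound. ∎

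## Appendix B. Proof of Lemma 3

For any node $u$, we have $P_u(z)W_{u^+}(z)=P_u(z)$. Lemma 2 with $g=P_u(z)$ therefore gives

$$
\big\langle P_u(z)\big(1-W_{u^+}(z')\big)\big\rangle\le\eta\langle P_u(z)\rangle. \tag{7}
$$

Summing over the leaves and using (4) proves the first claim.

For the second claim, we compare the searches with keys $z$ and $z'$. Let

$$
\sigma_i=\sum_{u\text{ at depth }i}\langle P_u(z)P_u(z')\rangle .
$$

At the root, we have the $4$-local inequality

$$
P_{\rm root}(z)\big(1-P_{\rm root}(z')\big)\le W_0(z')\big(1-W_0(z)\big)+W_B(z)\big(1-W_B(z')\big).
$$

Apply Lemma 2 to the last term with $g=W_B(z)$, and to the preceding term with $g=W_0(z')$ and the keys exchanged. This yields

$$
h-\sigma_0\le\eta(E_0+E_B).
$$

Now suppose that both searches visit an internal node $u$ and choose different children. If $v$ is the leftmost of the two, then the search that passed over $v$ found no error at $v^+$. With sums over the children of $u$, it follows that

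$$
P_u(z)P_u(z')-\sum_vP_v(z)P_v(z')
\le\sum_v\Big[P_v(z)\big(1-W_{v^+}(z')\big)+P_v(z')\big(1-W_{v^+}(z)\big)\Big].
$$

All checkpoints in this inequality lie in $\mathcal L(v)\cup\mathcal R(v)$ for the last child $v$. The inequality is thus $2k$-local, and we may apply $\tilde{\mathbb E}$. Summing over the nodes $u$ at depth $i$ and using (7) and (4), we obtain $\sigma_i-\sigma_{i+1}\le2\eta h$.

Finally, $v^-\in\mathcal L(v)$ for every leaf $v$. This gives the $2k$-local inequality

$$
P_v(z)W_{v^-}(z')\le P_v(z)\big(1-P_v(z')\big).
$$

The sum in the second claim is therefore at most $h-\sigma_L\le\eta(E_0+E_B)+2L\eta h$. ∎

## Appendix C. Proof of Lemma 4

We suppress $z$ from the notation. For an internal major node $u$, let

$$
I_u(\xi)=\mathbf 1\{\Phi_u(\xi)\equiv\Phi_u^\star(\xi)\pmod{p_1}\}.
$$

For a major node $u=u_j$, reached through the chain $u_0,\dots,u_j$, define

$$
C_u=(1-W_0)\prod_{t\in\mathcal R(u)}W_t\prod_{i<j}I_{u_i}(\xi_i),\qquad G_u=C_u-P_u .
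$$

Both functions are determined by the evaluations at the checkpoints in $\mathcal L(u)\cup\mathcal R(u)$. Since $\mathcal L(u_i)\subseteq\mathcal L(u)$, we have $P_u\le C_u$. Thus $G_u$ is an indicator. It records that $u$ has passed the tests although the search does not visit it.

If $G_u=1$, then $W_t=1$ for some $t\in\mathcal L(u)$. The polynomial $\Phi_u-\Phi_u^\star$ then has a nonzero coefficient of magnitude less than $q$, and its degree is less than $k$. It consequently has at most $k$ roots modulo $p_1$, and at most $k$ roots modulo $p_2$. The numbers $0,\dots,Q-1$ are distinct modulo $p_1$, so

$$
G_u\sum_{\xi=0}^{Q-1}I_u(\xi)\le kG_u. \tag{8}
$$

Although (8) has $Q$ terms, all of them depend on the same evaluations. It is therefore $k$-local.

If $u'$ is successor number $\xi$ of $u$, we also have the $k$-local inequality

$$
G_{u'}\le C_{u'}\le C_uI_u(\xi)\le P_u+G_uI_u(\xi). \tag{9}
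$$

Let $g_j$ be the sum of $\langle G_u\rangle$ over the nodes at depth $jm$. Apply $\tilde{\mathbb E}$ to each instance of (9), sum the results, and use (8) and (4). This gives

$$
g_0=0,\qquad g_{j+1}\le Qh+kg_j ,
$$

and hence $g_m\le2Qk^{m-1}h$.

For a leaf $v$,

$$
\Pi_v-P_v=G_v\,\mathbf 1\{\Phi_v(\rho)\equiv\Phi_v^\star(\rho)\pmod{p_2}\}\ge0 .
$$

Its average over $\rho$ is at most $(k/p_2)G_v$, and this inequality is again $k$-local. Therefore

$$
\sum_v\langle\Pi_v-P_v\rangle\le\frac{2Qk^m}{p_2}\,h\le\frac h{100}.
$$

It remains to count. There are $B$ leaves, $q^mp_2$ pairs $(z,\rho)$, and at most $q^{L+2}p_1^mp_2$ label values. Since $q^L=B^{1/a}$ and $Q^m=B$, twice the number of quadruples is at most

$$
B^{2+1/a}\cdot2^{m+1}\,400^2\,q^{m+2}\,Q^2\,k^{2m}\le B^{2+1/a}\beta^{8m+4}\le B^{2+1/a+9/m}\le D .
$$

Here we used $\beta\ge q\ge400$, $k\le\beta^2$ and $m\ge9a$. ∎

## Appendix D. Proof of Proposition 1

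Choose an integer $\Gamma=\operatorname{qp}(S)$ that is at least $30Bq^{2k}$, and at least the size of the local system plus $4q^{m+1}$. We prove by induction that a sequence of $B^j$ instructions has a $\Lambda_j$-gadget of size at most $N_j$, where

$$
\Lambda_0=N_0=\Gamma,\qquad \Lambda_{j+1}=2\Lambda_j+\Gamma,\qquad N_{j+1}=DN_j+\Gamma .
$$

These recurrences imply the proposition.

In both soundness arguments below, $\tau$ is the violation of the whole gadget by $\mathbf w\ge0$. We let $\tilde{\mathbb E}$ be the pseudo-expectation that Lemma 1 gives for its outermost local system, and put $\zeta=2q^{2k}\tau$.

**One instruction.** Consider $s_i\leftarrow g(s_j,s_{j'})$. Let $\hat g$ be the multilinear extension of $g$, and let $\Delta_i$ be the encoding of the state whose only nonzero bit is $i$. Define

$$
Y(z)=X_0(z)+\Delta_i(z)\big(\hat g(X_0(j),X_0(j'))-X_0(i)\big).
$$

The gadget consists of the local system and the equations

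$$
w^{\rm in}(z,y)=w[X_0(z)=y],\qquad w^{\rm out}(z,y)=w[Y(z)=y].
$$

Its size is at most $\Gamma$. If $X_0=\hat s$, then $Y=\widehat{\pi(s)}$. The point mass at any tuple with $X_0=\hat s$ therefore proves completeness.

For soundness, take $s_0=s$. We have the $4$-local inequality

$$
\mathbf 1\{Y(z)\ne\widehat{\pi(s)}(z)\}\le W_0(z)+W_0(i)+W_0(j)+W_0(j').
$$

By Lemma 2, applied with the constant function $1$, the value of $\langle\cdot\rangle$ on the right-hand side is at most $E_0+3E_0/(1-\eta)\le5E_0$. Passing between $\tilde{\mathbb E}$ and either array costs at most $\tau+\zeta$. Hence

$$
\operatorname{err}_{\pi(s)}(w^{\rm out})\le5\operatorname{err}_s(w^{\rm in})+6(\tau+\zeta),
$$

and $6(\tau+\zeta)\le\Gamma\tau$.

**Induction step: size and completeness.** Divide $B^{j+1}$ instructions into $B$ equal blocks and apply Construction 1. Each copy adds one linking equation for each entry of its two arrays, so it contributes at most $2N_j$ to the size. By Lemma 4, the total size is at most $DN_j+\Gamma$.

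Given $s$, let $s_t$ be the state after $t$ blocks. Assign to the local system the point mass at $(\hat s_0,\dots,\hat s_B)$. If $\alpha$ is the value of $\operatorname{lab}_{v,z,\rho}$ at this tuple, give the copy $(v,z,\rho,\alpha)$ its $0/1$ solution for the state $s_{v^-}$. Set all other copies to zero. Every equation then holds.

**Induction step: soundness.** Use $s_0,\dots,s_B$ as reference states, and apply (5) to each copy $(v,z,\rho,\alpha)$ with the state $s_{v^-}$. Sum over the label values $\alpha$ for which $\Pi_v(z,\rho)=1$, average over $(z,\rho)$, and sum over $v$. Through the linking equations, this gives

$$
\sum_v\langle\Pi_v(z,\rho)W_{v^+}(z')\rangle\le5\sum_v\langle\Pi_v(z,\rho)W_{v^-}(z')\rangle+R, \tag{10}
$$

where

$$
R=\Lambda_j\tau+5\tau+6B\zeta .
$$

The three terms of $R$ arise as follows.

- The copies have disjoint sets of equations, and each copy has weight at most one.
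- Each linking equation is used with a coefficient of magnitude at most five.
- For each leaf, both sides involve an average of masses $w[\mathcal E]$. Replacing these by $\tilde{\mathbb E}[\mathbf 1_{\mathcal E}]$ costs at most $\zeta$ on the left and $5\zeta$ on the right.

Since $\Pi_v\ge P_v$, Lemma 3 and (2) show that the left-hand side of (10) is at least $0.99h$. On the right, we use the $(k+1)$-local inequality

$$
\Pi_v(z,\rho)W_{v^-}(z')\le\big(\Pi_v(z,\rho)-P_v(z)\big)+P_v(z)W_{v^-}(z').
$$

Lemmas 3 and 4, together with (2) and (4), yield

$$
\sum_v\langle\Pi_v(z,\rho)W_{v^-}(z')\rangle\le0.01h+0.01(2E_0+h)+0.02h=0.04h+0.02E_0 .
$$

Thus (10) implies $0.79h\le0.1E_0+R$. Consequently,

$$
E_B\le E_0+h\le2E_0+2R .
$$

Returning to the two arrays, we obtain

$$
\begin{aligned}
\operatorname{err}_{s_B}(w^{\rm out})
&\le2\operatorname{err}_{s_0}(w^{\rm in})+3(\tau+\zeta)+2R\\
&\le2\operatorname{err}_{s_0}(w^{\rm in})+\big(2\Lambda_j+30Bq^{2k}\big)\tau .
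\end{aligned}
$$

This proves (5) with $\Lambda_{j+1}$. ∎

## Appendix E. Proof of Theorem 3

Let $f$ be the smooth part of $F$, and write $\mathbf G=\mathbf A^\top\mathbf A+\gamma_2\mathbf I$ for its Hessian. We use two known results.

*Row sampling* [26, 27]. The ridge leverage scores $\mathbf a_i^\top\mathbf G^{-1}\mathbf a_i$ of the rows sum to $\mathsf d$. Sampling and rescaling rows according to these scores gives, with probability at least $9/10$, a matrix $\mathbf V$ with $r=O((1+\mathsf d)\log 2d)$ rows such that

$$
\tfrac12\mathbf G\preceq\mathbf V^\top\mathbf V+\gamma_2\mathbf I\preceq\tfrac32\mathbf G .
$$

*Linear programming* [6]. Consider a linear program with $r$ independent equations and $P$ variables, each confined to an interval and appearing in some equation. Suppose that a strictly feasible point is given. Let $U'$ bound the costs, the interval lengths, and the reciprocals of the distances from this point to the interval endpoints. A feasible $\epsilon'$-optimal point can be found with constant probability in $\sqrt r\operatorname{polylog}(PU'/\epsilon')$ rounds of matrix operations and linear system solves, with polynomial work.

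Matrix products and inverses take polylogarithmic parallel time [3]. We can therefore compute the scores and form $\mathbf H=2(\mathbf V^\top\mathbf V+\gamma_2\mathbf I)$ in that time. If the sampling succeeds, then $\mathbf G\preceq\mathbf H\preceq3\mathbf G$.

**Outer iterations.** Since $F(\mathbf x^\star)\le F(\mathbf 0)$ and $\gamma_2\ge1$, the minimizer lies in the box $\|\mathbf x\|_\infty\le nU$. Start at $\mathbf x_0=\mathbf 0$. Let $\mathbf x_{i+1}$ minimize, over this box and within $\epsilon/6$, the model

$$
f(\mathbf x_i)+\nabla f(\mathbf x_i)^\top(\mathbf x-\mathbf x_i)+\tfrac12\|\mathbf x-\mathbf x_i\|_{\mathbf H}^2+\gamma_1\|\mathbf x\|_1. \tag{11}
$$

The model lies between $F(\mathbf x)$ and $F(\mathbf x)+\|\mathbf x-\mathbf x_i\|_{\mathbf G}^2$. At $\mathbf x=\frac23\mathbf x_i+\frac13\mathbf x^\star$, strong convexity in the $\mathbf G$-norm gives

$$
F(\mathbf x)+\|\mathbf x-\mathbf x_i\|_{\mathbf G}^2\le\tfrac23F(\mathbf x_i)+\tfrac13F(\mathbf x^\star).
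$$

It follows that

$$
F(\mathbf x_{i+1})-F(\mathbf x^\star)\le\tfrac23\big(F(\mathbf x_i)-F(\mathbf x^\star)\big)+\epsilon/6 ,
$$

so $O(\log Z)$ iterations suffice.

**Subproblems.** Introduce $\mathbf y=\mathbf V\mathbf x$, confined to a symmetric box of size $\operatorname{poly}(Z)$ that contains all its possible values. Then (11) is a sum of univariate convex functions of the coordinates of $(\mathbf x,\mathbf y)$, subject to $r$ independent equations. Each function is $\operatorname{poly}(Z)$-Lipschitz on its interval. Replace it by its linear interpolant on a uniform grid with $P_0=\operatorname{poly}(Z)$ pieces, so that the total error is at most $\epsilon/12$.

Up to an additive constant, a convex interpolant on $[-R,R]$ with slopes $c_1,\dots,c_{P_0}$ has the representation

$$
x\longmapsto\min\Big\{\sum_jc_j\xi_j:\ \sum_j\xi_j=x,\ \ |\xi_j|\le R/P_0\Big\}.
$$

Substituting these sums for the coordinates gives a linear program with $r$ homogeneous equations and $\operatorname{poly}(Z)$ variables. The origin is strictly feasible, and $U'=\operatorname{poly}(Z)$. Variables that appear in no equation are optimized separately.

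We solve this program within $\epsilon/12$ by [6], running $O(\log Z)$ independent copies in parallel and keeping the best feasible result. All subproblems then succeed with probability at least $9/10$. Each takes parallel time $\sqrt{1+\mathsf d}\,\operatorname{polylog}Z$ and work $\operatorname{poly}(Z)$, which completes the proof. ∎
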